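# Solomonoff Induction Violates Nicod's Criterion on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the hypothesis that all ravens are black. Leike and Hutter proved that along a computable infinite string compatible with $H$, the belief in $H$ drops infinitely often under Solomonoff's prior and only finitely often under its normalization. They left stochastic data open. We show that the unnormalized belief drops infinitely often on *every* string compatible with $H$ that is Martin-Löf random for some computable measure. If an independent or stationary ergodic computable source satisfying $H$ produces infinitely many black ravens, then almost surely infinitely many of them disconfirm $H$. For i.i.d. sources we determine the asymptotically largest effect of a single black raven. We also show that normalization does not prevent infinitely many disconfirmations for any nondeterministic computable i.i.d. source satisfying $H$.

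## 1 Introduction

A theory of induction should explain how finitely many observations support a universal law. Solomonoff's theory [13] does this by Bayesian updating, starting from the output distribution $M$ of a universal monotone Turing machine with random input. If the data come from a computable measure under which all ravens are black, the belief in this hypothesis $H$ tends to one almost surely [4, 11].

Convergence says little about individual observations. *Nicod's criterion* demands that each black raven raise the belief in $H$. Applied to the contrapositive of $H$, it demands the same of each non-black non-raven, which gives Hempel's paradox [3].

Leike and Hutter [9] showed that Solomonoff induction does not obey the criterion; see also [8]. Their main theorem says that along each computable infinite string in $H$, the belief under $M$ decreases infinitely often [9, Thm. 8]. Under the normalized prior $M_{\rm norm}$ it decreases only finitely often on these strings [9, Thm. 11], though infinitely often on a specially constructed incomputable string [9, Cor. 13]. Their estimates rely on the data being deterministic, and are inconclusive already for uniform i.i.d. observations [9, Ex. 14].

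Related work concerns next-symbol probabilities. Lattimore, Hutter, and Gavane [7] separate $M$ from $M_{\rm norm}$ on computable patterns inside arbitrary strings. Bauwens and Kuznetsov [2], building on Andreev and Kumok [1], give error bounds for that problem. Hutter and Muchnik [5] show that an almost sure property of a universal prior can fail on an individual Martin-Löf random string. We know of no earlier work that settles the stochastic case of Nicod's criterion.

Our main result replaces "computable" in Leike and Hutter's theorem by "Martin-Löf random for a computable measure", with no restriction on the measure (Theorem 4). On computable strings we strengthen their conclusion as well: disconfirmations come in uninterrupted runs whose lengths exceed every computable bound, so they have upper density one (Theorem 5). For independent and for stationary ergodic sources, the black ravens themselves disconfirm $H$ (Corollary 8). If the data are i.i.d. and a black raven has probability $p\in(0,1)$, the factor by which one black raven multiplies the belief in the negation of $H$ has limit superior exactly $1/p$ (Theorem 9). Finally, among computable i.i.d. sources, their positive result for $M_{\rm norm}$ holds only for the deterministic ones (Theorem 10 and Corollary 11). All statements hold for every universal machine.

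## 2 Preliminaries

For a finite alphabet $\mathcal X$, let $\mathcal X^*$ and $\mathcal X^\infty$ be the sets of finite and infinite strings. We write $\epsilon$ for the empty string, $|y|$ for the length of $y$, and $y\sqsubseteq z$ if $y$ is a prefix of $z$. The prefixes of $x$ of lengths $t$ and $t-1$ are $x_{1:t}$ and $x_{<t}$.

A *semimeasure* is a function $\nu:\mathcal X^*\to[0,1]$ whose *gap*
$$\partial\nu(y):=\nu(y)-\sum_{a\in\mathcal X}\nu(ya)$$
is nonnegative. It is a *measure* if all gaps vanish and $\nu(\epsilon)=1$. Put $\nu(a\mid y):=\nu(ya)/\nu(y)$. For a measure $\mu$, we write $\mu_y$ for $\mu$ conditioned on the prefix $y$. The measure of a prefix-free set is the sum of the measures of its elements.

Fix a monotone machine $U$ that is universal in the usual sense: it simulates each monotone machine after reading a suitable input prefix [15, Def. 2]. *Solomonoff's prior* $M$ is the distribution of the finite or infinite output of $U$ on fair coin flips. Thus $M(y)$ is the probability that the output starts with $y$, and $\partial M(y)$ is the probability that it equals $y$. The normalized prior is the measure given by
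$$M_{\rm norm}(a\mid y):=\frac{M(ya)}{\sum_{b\in\mathcal X}M(yb)}.$$
It satisfies $M_{\rm norm}\ge M$ on $\mathcal X^*$.

Let $\nu_1,\nu_2,\dots$ be the standard enumeration of the lower semicomputable semimeasures. If the $e$-th program approximates a semimeasure from below, then $\nu_e$ is that semimeasure. The following facts are standard.

**Lemma 1 (Universality).**

1. *There are computable rationals $c_e>0$ such that, on nonempty strings, $M-c_e\nu_e$ is nonnegative, has nonnegative gaps, and is lower semicomputable uniformly in $e$. In particular, $M\ge c_e\nu_e$ and $\partial M\ge c_e\,\partial\nu_e$ there.*
2. *Let $\star\in\mathcal X$ and $\mathcal Y:=\mathcal X\setminus\{\star\}$. If $f:\mathcal Y^*\to[0,\infty)$ is lower semicomputable and summable, then there is a $c>0$ with $M(y\star)\ge cf(y)$ for all $y\in\mathcal Y^*$.*

*Proof.* Lower semicomputable semimeasures can be effectively converted into monotone machines that generate them on nonempty strings [10, Thm. 4.5.2; 15, Lem. 6]. So one machine generates $\nu_e$ after reading $1^e0$, and $U$ simulates it after reading some prefix $r$. Put $c_e:=2^{-|r|-e-1}$. Then $M-c_e\nu_e$ is the contribution of the inputs that do not start with $r1^e0$.

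For (2), apply (1) to the semimeasure that outputs exactly $y\star$ with probability $f(y)/B$, where $B\ge\sum_yf(y)$ is a positive integer. ∎

Let $\mu$ be a computable measure. By Lemma 1 there is a $w>0$ with $M\ge w\mu$. For $P\in\{M,M_{\rm norm}\}$, the ratio $P(x_{1:t})/\mu(x_{1:t})$ is a $\mu$-supermartingale, so it converges almost surely to a limit in $[w,\infty)$. By Levin's characterization, $x$ is *$\mu$-Martin-Löf random* iff $\sup_tM(x_{1:t})/\mu(x_{1:t})<\infty$ [10, Sec. 4.5.7].

We use the Borel–Cantelli lemma, its conditional version, and the following two facts [14].

- *Ville's inequality:* a nonnegative supermartingale starting at $z$ reaches $\lambda$ with probability at most $z/\lambda$.
- *Lévy's zero-one law:* for measurable $G$, $\mu_{x_{1:t}}(G)\to\mathbf 1[x\in G]$ almost surely.

## 3 Solomonoff's Doubt About the Ravens

**Setup.** We use the model of [9, 11]. The alphabet $\mathcal X=\{BR,\overline BR,B\overline R,\overline B\,\overline R\}$ records whether an object is black and whether it is a raven. Write $\star:=\overline BR$ for the non-black raven and $\mathcal Y:=\mathcal X\setminus\{\star\}$. The hypothesis is $H:=\mathcal Y^*\cup\mathcal Y^\infty$.

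**Confirmation and Doubt.** For $y\in\mathcal Y^*$ put
$$N(y):=\sum_{z\in\mathcal Y^*,\ z\sqsupseteq y}M(z\star),\qquad g(y):=\frac{N(y)}{M(y)}=1-M(H\mid y).$$
We call $g(y)>0$ the *doubt* after $y$. The observation $x_t$ *disconfirms* $H$ if $g(x_{1:t})>g(x_{<t})$, and *confirms* $H$ if $g(x_{1:t})<g(x_{<t})$. For $M_{\rm norm}$ we use $g_{\rm norm}(y):=1-M_{\rm norm}(H\mid y)$ instead. In this model, Nicod's criterion asserts that $BR$ and $\overline B\,\overline R$ always confirm $H$.

Given a measure $\mu$ on $\mathcal Y^\infty$, we write
$$F:=N/\mu,\qquad R:=M/\mu,\qquad\text{so that}\qquad g=F/R.$$
Both $F$ and $R$ are $\mu$-supermartingales, and $F\le R$.

## 4 Disconfirming H on Random Data

We begin with what our results say about the example left open in [9].

**Example 2 (Uniform IID Observations).** Draw the observations independently and uniformly from $\mathcal Y$. By Theorem 4, the doubt under $M$ rises infinitely often on every Martin-Löf random outcome. By Theorem 9, almost surely infinitely many black ravens each multiply it by more than $2.99$. By Theorem 10, the doubt under $M_{\rm norm}$ also rises infinitely often almost surely. ◇

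### 4.1 Setup

A program that prints $x_{<t}\in\mathcal Y^*$ and then falls silent supports $H$, and the next observation eliminates it. This is the source of disconfirmation in [9, Thm. 8]. On random data its effect competes with the fluctuations of $F$ and $R$.

We therefore build a process that samples from $\mu$ and waits before each symbol until it sees a fluctuation that could mask its silence. We then show that it rarely gets far. Playing against the approximations of a universal object is a familiar method; see [1, 2, 6].

In this subsection, $\mu$ is a measure on $\mathcal Y^\infty$ whose values on $\mathcal Y^*$ are positive rationals that can be computed exactly. Fix an index $e$ and put
$$R':=(M-c_e\nu_e)/\mu.$$
Choose computable nonnegative rational approximations $M_s(y\star)\uparrow M(y\star)$ and $R'_s(y)\uparrow R'(y)$, with $M_0=0$ and $M_s(y\star)=0$ for $|y|>s$. Define $N_s$ and $F_s$ from $M_s$. Then $F_s\uparrow F$.

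For each $j\ge1$ we use the parameters
$$\alpha:=8^{-j},\quad \ell:=\frac j\alpha,\quad q:=\frac{\alpha^2}{32j^23^\ell},\quad \gamma:=\frac{\alpha^2q^{3^{\ell+1}}}{32},\quad L:=\Big\lceil\frac{3j^2}{\alpha\gamma}\Big\rceil,\quad n(j):=j+L\ell .$$

**Blocks.** A *root* is a string $y\in\mathcal Y^*$ of length $j+i\ell$ with $0\le i\le L$. If $i<L$, its *block* consists of its extensions by $1,\dots,\ell$ symbols of $\mathcal Y$. The extensions by $\ell$ symbols are the *leaves* of the block.

A block has fewer than $3^{\ell+1}$ elements. So there is a $\kappa\in\{q,q^2,\dots,q^{3^{\ell+1}}\}$ such that no element $z$ has $\mu_y(z)\in[q\kappa,\kappa)$. Take the largest such $\kappa$. Call $z$ *heavy* if $\mu_y(z)\ge\kappa$, and *light* otherwise. Then
$$\mu_y(\text{light leaves})\le3^\ell q\kappa=\frac{\alpha^2\kappa}{32j^2}\le\alpha.\tag{1}$$

**Marking.** At stage $0$, all strings in $\mathcal Y^*$ of length at most $j$ are *$j$-marked*. At stage $s>0$, consider each unmarked $za\in\mathcal Y^*$ of length at most $n(j)$ whose parent $z$ was marked at an earlier stage. We mark $za$ if
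$$R'_s(za)\le j\quad\text{and}\quad F_s(u)\le j\ \text{ for all }u\sqsubseteq za,\tag{2}$$
and at least one of the following holds:

- (a) $za$ is light;
- (b) $R'_s(za)>R'_s(z)+\alpha$;
- (c) $F_s(za)<F_s(z)-\alpha$.

The $j$-marked strings form a finite prefix-closed set, which is recursively enumerable uniformly in $e$ and $j$.

**Lemma 3 (Few Strings Are Marked to the End).** *For all $e$ and $j$, the $j$-marked strings of length $n(j)$ have $\mu$-measure at most $2\cdot8^{-j}$.*

*Proof.* Call a root *completed* if a heavy leaf of its block is eventually marked. For a root $y$, let $C(y)$ be the sum of $\mu_y(z)$ over all completed roots $z\sqsupseteq y$. If $y$ is marked, let $\sigma(y)$ be the stage at which this happens, and let $\tau(y)$ be the last stage at which any $z\sqsupseteq y$ is marked. By (2) and $F_0=0$,
$$F_{\sigma(y)}(y)\le F_{\tau(y)}(y)\le j.$$
We show by downward induction on $|y|$ that every marked root satisfies
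$$\gamma C(y)\le3jF_{\tau(y)}(y)-F_{\sigma(y)}(y)^2.\tag{3}$$
For $|y|=n(j)$, the left side is zero and the right side is nonnegative.

Let $|y|<n(j)$, and abbreviate $\sigma:=\sigma(y)$ and $\tau:=\tau(y)$. Expectations and variances below refer to a leaf $z$ of the block of $y$, drawn from $\mu_y$. Put
$$X_s(z):=\min\{F_s(z),j\},\qquad d_s:=F_s(y)-\mathbb EX_s.$$
Then
$$\mu(y)d_s=\sum_{\substack{v\in\mathcal Y^*,\ v\sqsupseteq y\\ |v|<|y|+\ell}}M_s(v\star)+\sum_{\text{leaves }z}\big(N_s(z)-j\mu(z)\big)^+ ,$$
so $d_s$ is nonnegative and nondecreasing in $s$. Let $u$ be $y$ or an element of its block. Restricting both sums to extensions of $u$ gives
$$0\le F_s(u)-\mathbb E[X_s\mid u]\le d_s/\mu_y(u).\tag{4}$$

*Step 1: choice of a stage $r$.* Suppose $y$ is completed, and consider the path from $y$ to a heavy leaf that is marked first. Its $\ell$ elements in the block are heavy and are marked at increasing stages. If each satisfied (b) when it was marked, then the leaf would have $R'_s>\ell\alpha=j$ at its marking stage, because $R'_s$ is nonnegative and nondecreasing in $s$. This contradicts (2).

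Hence some heavy $ua$ on the path satisfies (c) at its marking stage $r$. We have $\sigma\le r\le\tau$, and no heavy leaf is marked before stage $r$.

For $v\in\{u,ua\}$ we have $\mu_y(v)\ge\kappa$, so $|\mathbb E[X_r\mid v]-\mathbb EX_r|\le\sqrt{\operatorname{Var}X_r/\kappa}$. With (4) this yields
$$\alpha<F_r(u)-F_r(ua)\le\frac{d_r}\kappa+2\sqrt{\frac{\operatorname{Var}X_r}\kappa}.$$
One of the two summands exceeds $\alpha/2$, and therefore
$$d_r+\operatorname{Var}X_r\ge\alpha^2\kappa/16.\tag{5}$$

If $y$ is not completed, put $r:=\sigma$. In both cases, let $\beta$ be the $\mu_y$-measure of the leaves marked before stage $r$. If $y$ is not completed, then $\beta=0$. If it is completed, then $j^2\beta\le\alpha^2\kappa/32$ by (1). Together with (5),
$$d_r+\operatorname{Var}X_r-j^2\beta\ \ge\ \gamma\,\mathbf 1[y\text{ is completed}].\tag{6}$$

*Step 2: the induction.* Every leaf $z$ satisfies
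$$\gamma C(z)\le3jX_\tau(z)-X_r(z)^2+j^2\,\mathbf 1[z\text{ is marked before stage }r].$$
For unmarked $z$ this holds because $C(z)=0$ and $X_r(z)\le X_\tau(z)\le j$. For marked $z$ it follows from (3), since $F_{\tau(z)}(z)\le X_\tau(z)$, and since $F_{\sigma(z)}(z)\ge X_r(z)$ whenever $\sigma(z)\ge r$.

Since $F_\sigma(y)\le F_r(y)\le j$, we also have
$$\mathbb EX_r^2=(F_r(y)-d_r)^2+\operatorname{Var}X_r\ge F_\sigma(y)^2-2jd_r+\operatorname{Var}X_r.$$
Moreover, $\mathbb EX_\tau=F_\tau(y)-d_\tau\le F_\tau(y)-d_r$. Taking expectations over the leaves gives
$$\gamma\,\mathbb EC(z)\le3jF_\tau(y)-F_\sigma(y)^2-\big(jd_r+\operatorname{Var}X_r-j^2\beta\big).$$
Now (3) follows from (6) and $C(y)=\mathbf 1[y\text{ is completed}]+\mathbb EC(z)$.

*Step 3: counting.* By (3), a string drawn from $\mu$ passes at most $3j^2/\gamma\le L\alpha$ completed roots in expectation. By (1), it passes at most $L\alpha$ light leaves in expectation. On a marked string of length $n(j)$, each of the $L$ blocks has a completed root or is left through a light leaf. By Markov's inequality, these strings have measure at most $2\alpha$. ∎

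### 4.2 Unnormalized Prior on Martin-Löf Random Strings

**Theorem 4 (Disconfirmation on Every Random String).** *Let $x\in H$ be an infinite string that is Martin-Löf random for some computable measure. Then*
$$M(H\mid x_{1:t})<M(H\mid x_{<t})$$
*for infinitely many $t$. More precisely, for every sufficiently large $j$ there is such a $t$ with $j<t\le n(j)$.*

The computable function $n(j)$ does not depend on the machine, the measure, or the string.

*Proof.* We first bring the measure into the form required in Section 4.1. Take its image under the replacement of $\star$ by $BR$, and average the result with the uniform measure on $\mathcal Y^\infty$. Then replace the conditional probabilities at each step $t$ by positive rationals that sum to one and are at least $1-2^{-t-1}$ times the old values. On $\mathcal Y^*$, the resulting measure $\mu$ is at least a quarter of the original one. Hence $\Lambda:=\sup_{t\ge0}R(x_{1:t})$ is finite.

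For each $e$, the marking defines a function
$$\nu(y):=\mu(y)\sum_{j\ge1}2^{-j}\,\mathbf 1[y\text{ is $j$-marked}].$$
It is a semimeasure because the marked sets are prefix-closed, and it is lower semicomputable uniformly in $e$. By Kleene's recursion theorem we can fix $e$ with $\nu=\nu_e$. For nonempty $y$ we then have
$$R(y)=R'(y)+c_e\sum_{j\ge1}2^{-j}\,\mathbf 1[y\text{ is $j$-marked}].\tag{7}$$

We apply Lemma 1(2) twice. First, for each $j$, give weight $2^j\mu(y)$ to every $j$-marked $y$ of length $n(j)$. The total weight is finite by Lemma 3. So these strings satisfy $R(y)\ge c2^j$ for a constant $c>0$. Thus $x_{1:n(j)}$ is not $j$-marked when $j$ is large.

Second, for each $j$, give weight $2^{-j}\mu(y)$ to every $y\in\mathcal Y^{n(j)}$. This yields a constant $c'>0$ with
$$F(y)\ge c'2^{-j}\qquad\text{whenever }|y|\le n(j).\tag{8}$$

Let $j\ge\Lambda$ be large, and let $x_{1:t}$ be the shortest prefix of $x$ that is never $j$-marked. Then $j<t\le n(j)$. Condition (2) holds for $x_{1:t}$ at every stage, because $F$ and $R'$ are at most $R\le\Lambda$ along $x$. So (b) and (c) fail at all late stages. In the limit,
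$$R'(x_{1:t})\le R'(x_{<t})+8^{-j},\qquad F(x_{1:t})\ge F(x_{<t})-8^{-j}.$$

From $x_{<t}$ to $x_{1:t}$, no indicator in (7) increases, and the $j$-th one drops to zero. For large $j$ this gives $R(x_{1:t})\le R(x_{<t})-c_e2^{-j-1}$. With (8) we obtain
$$\frac{R(x_{1:t})}{R(x_{<t})}\le1-\frac{c_e}{2\Lambda}2^{-j}<1-\frac{4^{-j}}{c'}\le\frac{F(x_{1:t})}{F(x_{<t})}$$
for all large $j$. Since $g=F/R$, the observation $x_t$ disconfirms $H$. ∎

A computable string is random for the point mass on it, so Theorem 4 contains [9, Thm. 8]. It also gives infinitely many disconfirmations almost surely under every computable $\mu$ with $\mu(H)=1$.

Theorem 4 does not say which symbols disconfirm $H$. We turn to this question next. For the rest of Section 4, $\mu$ is an arbitrary computable measure with $\mu(H)=1$.

### 4.3 Predictable Observations

A *forecast rule* is a total computable map $\pi:\mathcal Y^*\to\mathcal Y\cup\{?\}$, where $?$ means that no forecast is made. Let $A_\pi$ be the set of $x\in\mathcal Y^\infty$ on which $\pi$ makes infinitely many forecasts of the next symbol, all of them correct. For $x\in A_\pi$, let $t_1<t_2<\cdots$ be the times $t$ with $\pi(x_{<t})\ne{?}$.

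**Theorem 5 (Long Runs of Disconfirmation).** *For every forecast rule $\pi$ and $\mu$-almost every $x\in A_\pi$, the following hold.*

1. *For every computable $f:\mathbb N\to\mathbb N$ with $f(n)\ge n$, there are infinitely many $n$ such that all of $x_{t_n},x_{t_{n+1}},\dots,x_{t_{f(n)}}$ disconfirm $H$ under $M$.*
2. *All but finitely many of the observations $x_{t_n}$ confirm $H$ under $M_{\rm norm}$.*

Part (2) is included for contrast. It combines the ideas of [7] and [9, Thm. 11].

*Proof.* Let $T\subseteq\mathcal Y^*$ be the decidable set of strings on which $\pi$ has made no error. For $y\in T$ with $\pi(y)\ne{?}$, put
$$v(y):=\sum_{a\in\mathcal X\setminus\{\pi(y)\}}M(ya)>0.$$
The strings $ya$ in these sums form a prefix-free set, so $\sum_yv(y)\le1$.

(1) The symbol $b=\pi(y)$ disconfirms $H$ after $y$ whenever
$$\partial M(y)\,g(y)>v(y),\tag{9}$$
because then
$$N(yb)\ge N(y)-v(y)>g(y)\big(M(y)-\partial M(y)\big)\ge g(y)M(yb).$$
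There are only countably many $f$, so we may fix one. We bound both factors on the left of (9).

*The gap.* Let $k(y)$ be one plus the number of proper prefixes of $y$ at which $\pi$ makes a forecast. Given $j\ge1$, put $n_1:=j$ and $n_{i+1}:=f(n_i)+1$. Define
$$J_i:=\{y\in T:\pi(y)\ne{?},\ n_i\le k(y)<n_{i+1}\},\qquad V_i(z):=\sum_{y\in J_i,\ y\sqsupseteq z}v(y).$$
Each $V_i$ is a lower semicomputable semimeasure with gap $v(y)$ at $y\in J_i$.

Let $i(j)$ be the least $i$ with $V_i(\epsilon)\le16^{-j}$. The sets $J_i$ are disjoint, so $i(j)\le16^j$. The relation $i\le i(j)$ is recursively enumerable. Put
$$\xi_{j,i}(z):=\begin{cases}2^{-j}\mu(z)&\text{if }z\in T\text{ and }k(z)<n_i,\\ \min\{2^{-j}\mu(z),\,4^jV_i(z)\}&\text{otherwise.}\end{cases}$$
This is a semimeasure, because the first case describes a prefix-closed set and a minimum of semimeasures is a semimeasure. It vanishes unless $z\in T$ and $k(z)<n_{i+1}$, so $\xi_{j,i}\le\xi_{j,i+1}$. Hence $\sum_j\xi_{j,i(j)}$ is a lower semicomputable semimeasure.

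By Lemma 1(1), there is a $c>0$ such that
$$\partial M(y)\ge c4^jv(y)\quad\text{for nonempty }y\in J_{i(j)}\text{ with }V_{i(j)}(y)\le8^{-j}\mu(y).\tag{10}$$
By Ville's inequality, the probability that some prefix $y$ of $x$ has $V_{i(j)}(y)>8^{-j}\mu(y)$ is at most $2^{-j}$. Almost surely this happens for only finitely many $j$.

*The doubt.* For each $j$, give weight $2^{-j}\mu(z)$ to every minimal $z\in T$ with $k(z)\ge n_{16^j+1}$. Every element of $A_\pi$ that extends some $y\in J_{i(j)}$ passes through such a $z\sqsupseteq y$. So Lemma 1(2) gives
$$N(y)\ge c'2^{-j}\mu(y)\,\mu_y(A_\pi)\qquad(y\in J_{i(j)},\ \mu(y)>0).$$
Along almost every $x\in A_\pi$, the ratio $R$ is bounded and $\mu_{x_{1:t}}(A_\pi)\to1$. Strings in $J_{i(j)}$ have length at least $j-1$. So there is a $c_x>0$ such that, for large $j$, all prefixes $y\in J_{i(j)}$ of $x$ satisfy $g(y)\ge c_x2^{-j}$.

Together with (10), this proves (9) for all these prefixes once $j$ is large. Thus $n=n_{i(j)}\ge j$ has the required property.

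(2) By Lemma 1(2), there is a $c\in(0,1)$ with $M(ya\star)\ge cM(ya)$ whenever $y\in T$, $\pi(y)\ne{?}$, and $a\in\mathcal Y\setminus\{\pi(y)\}$. So the normalized doubt is at least $c$ after each symbol other than $\pi(y)$; after $\star$ it is $1$.

The value $g_{\rm norm}(y)$ is an average, with positive weights, of the doubts after the four symbols. Hence $\pi(y)$ confirms $H$ whenever $g_{\rm norm}(y)<c$. Finally, $g_{\rm norm}(x_{1:t})\to0$ holds $\mu$-almost surely, by Lévy's law for $M_{\rm norm}$ and $M_{\rm norm}\ge w\mu$. ∎

For a computable $x\in H$, let $\mu$ be the point mass on $x$ and let $\pi(y):=x_{|y|+1}$. The choice $f(n)=n^2$ shows that the disconfirming time steps under $M$ have upper density one. This applies in particular to the string consisting only of black ravens.

### 4.4 Unpredictable Observations

For an unpredictable symbol $b$ we use a different mechanism. The prior gives weight to the possibility that $b$ becomes unusually frequent from some time on, and that a non-black raven follows. Summing over the starting times gives a change-point likelihood ratio of the kind used by Shiryaev [12].

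We weight the starting times by
$$h_k:=\sum_{y\in\mathcal Y^k}M(y\star),\qquad\text{with tails}\qquad S_n:=\sum_{k\ge n}h_k=\sum_{y\in\mathcal Y^n}N(y)\le1.$$
The $h_k$ are uniformly lower semicomputable. Lemma 1(2) gives $h_k\ge c/(k+1)^2$ for some $c>0$. We also need the one-step and the expected future prediction loss,
$$\delta(y):=\sum_{a\in\mathcal Y}\mu(a\mid y)\ln\frac{\mu(a\mid y)}{M(a\mid y)}\ge0,\qquad D(y):=\sum_{z\sqsupseteq y}\mu_y(z)\delta(z).$$
Terms of $\mu$-probability zero are omitted.

**Lemma 6 (Good Starting Points).** *If $\mu(G)>0$, then there is a constant $C$ with the following property. For every $\varepsilon>0$ there are arbitrarily long $y_0$ with $\mu(y_0)>0$ and*
$$F(y_0)\le CS_{|y_0|},\qquad\mu_{y_0}(G)\ge1-\varepsilon,\qquad D(y_0)\le\varepsilon.$$

*Proof.* We have $\mathbb E_\mu F(x_{1:n})\le S_n$. By Fatou's lemma, $\liminf_nF(x_{1:n})/S_n$ is almost surely finite.

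The chain rule gives Solomonoff's bound [13]:
$$\sum_{t\le n}\mathbb E_\mu\delta(x_{<t})=\mathbb E_\mu\ln\frac{\mu(x_{1:n})}{M(x_{1:n})}\le\ln\frac1w.$$
So $D(x_{1:n})$ is a nonnegative supermartingale whose expectation tends to zero. It therefore tends to zero almost surely.

Choose $x\in G$ that has both properties and obeys Lévy's law for $G$. Take any $C>\liminf_nF(x_{1:n})/S_n$, and take suitable prefixes of $x$. ∎

**Theorem 7 (Unpredictable Symbols Disconfirm H).** *Let $b\in\mathcal Y$ and $p(y):=\mu(b\mid y)$. Suppose that*
$$\sum_tp(x_{<t})\big(1-p(x_{<t})\big)=\infty\quad\mu\text{-almost surely}.\tag{11}$$
*Then almost surely there are infinitely many $t$ with $x_t=b$ and $M(H\mid x_{1:t})<M(H\mid x_{<t})$.*

*Proof.* *Step 1: measures biased towards $b$.* For $\mu(y)>0$ put
$$L_k(y):=\prod_{k<t\le|y|}\big(1+\mathbf 1[y_t=b]-p(y_{<t})\big),\qquad Q_k(y):=\mu(y)L_k(y),$$
and put $Q_k(y):=0$ otherwise. Each factor $\zeta$ of the product lies in $[0,2]$ and has conditional mean $1$ and conditional variance $p(1-p)$. So the $Q_k$ are measures, and they are uniformly lower semicomputable. Conditionally on the past,
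$$\mathbb E\sqrt\zeta=1-\tfrac12\mathbb E\big(1-\sqrt\zeta\big)^2\le1-\tfrac1{12}p(1-p).$$
Hence $\sqrt{L_k}\exp\big(\frac1{12}\sum p(1-p)\big)$ is a nonnegative supermartingale, where the sum runs over the same times as the product. By (11), $L_k\to0$ $\mu$-almost surely. For every $B$, bounded convergence now gives
$$Q_k\big(L_k(x_{1:t})\le B\big)=\mathbb E_\mu\big[L_k\mathbf 1[L_k\le B]\big]\to0.$$
So $L_k$ is unbounded $Q_k$-almost surely.

The strings with $\mu(y)>0$ and $L_k(y)>2^k$ are recursively enumerable, and they generate an open set of $Q_k$-measure one. Enumerate a prefix-free set of extensions of these strings that generates the same open set. Give each of its members $u$ the weight $h_kQ_k(u)$, and sum over $k$. Lemma 1(2) yields a $c>0$ with
$$N(y)\ge c\sum_kh_kQ_k(y),\tag{12}$$
where the sum runs over those $k$ for which $L_k\le2^k$ on all proper prefixes of $y$.

*Step 2: a measure under which the doubt grows.* Suppose the theorem fails. Then there are $n_0$, $\Lambda$, and a set $G$ of positive measure such that, along each $x\in G$, we have $R\le\Lambda$ and no occurrence of $b$ after time $n_0$ disconfirms $H$. Call a finite string *good* if it is a prefix of an element of $G$.

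Take $C$ from Lemma 6. Choose $\lambda>1$ with $c\lambda/\Lambda\ge4C/w$, and put $\varepsilon:=1/(16\lambda)$. Take $y_0$ from Lemma 6, of length $n\ge n_0$ so large that $h_k2^k\ge\lambda$ for all $k\ge n$. For $y\sqsupseteq y_0$ define
$$Z(y):=\sum_{k\ge n}\frac{h_k}{S_n}L_k(y),\qquad Q(y):=\mu_{y_0}(y)Z(y).$$
Then $Z(y_0)=1$, and $Q$ is a mixture of the measures $Q_k$ conditioned on $y_0$. So $Z$ is unbounded $Q$-almost surely.

Let $W$ be the set of minimal $y\sqsupseteq y_0$ with $Z(y)\ge\lambda$, and let $W'$ be the set of its good elements. We have $Q(W)=1$ and $Z\le2\lambda$ on $W$. Therefore
$$Q(W')\ge1-2\lambda\varepsilon=\tfrac78.\tag{13}$$

On the proper prefixes of any $y\in W$ we have $L_k\le\lambda/h_k\le2^k$ for all $k\ge n$. So (12) gives $F(y)\ge cS_n\lambda$. Consequently
$$g(y)\ge\frac{cS_n\lambda}\Lambda\ge\frac{4CS_n}w\ge4g(y_0)\qquad(y\in W').\tag{14}$$

*Step 3: a measure under which it does not.* The transition probabilities of $Q$ are
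$$Q(a\mid y)=(1-\theta(y))\,\mu(a\mid y)+\theta(y)\,\mathbf 1[a=b],$$
where
$$\theta(y):=\frac{p(y)}{Z(y)}\sum_{n\le k\le|y|}\frac{h_k}{S_n}L_k(y)\in[0,1].$$
Define a second process $\widehat Q$, also starting at $y_0$, by
$$\widehat Q(a\mid y):=(1-\theta(y))\,M(a\mid y)+\theta(y)\,\mathbf 1[a=b]\qquad\text{if }\mu(ya)>0.$$
With the remaining probability, it moves to an extra absorbing state.

We always have $\sum_{a\in\mathcal Y}M(a\mid y)g(ya)\le g(y)$. If $y\sqsupseteq y_0$ and $yb$ is good, we also have $g(yb)\le g(y)$. Hence every good $y\sqsupseteq y_0$ satisfies
$$\sum_{a:\ ya\text{ good}}\widehat Q(a\mid y)\,g(ya)\le g(y).$$
Iterating this gives $\sum_{y\in W'}\widehat Q(y)g(y)\le g(y_0)$. By (14),
$$\widehat Q(W')\le\tfrac14.\tag{15}$$

*Step 4: the two measures are close.* Stop both processes when they reach $W$ or a fixed finite horizon. By (13) and (15), their total variation distance exceeds $1/2$ if the horizon is large. Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, then gives $\mathrm{KL}(Q\|\widehat Q)>1/2$ for the stopped processes.

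On the other hand, joint convexity of relative entropy bounds the one-step divergence at $y$ by $(1-\theta(y))\delta(y)\le\delta(y)$. Before $W$ is reached, $Q(y)\le\lambda\mu_{y_0}(y)$. So the chain rule gives
$$\mathrm{KL}(Q\|\widehat Q)\le\lambda D(y_0)\le\tfrac1{16},$$
a contradiction. ∎

**Corollary 8 (Black Ravens Disconfirm H).** *Suppose that $\mu$ has independent coordinates, or that it is stationary and ergodic. Then almost surely every symbol that occurs infinitely often disconfirms $H$ infinitely often under $M$.*

*Proof.* Fix $b\in\mathcal Y$. Let $\Pi$ be the set of $x$ for which some total computable function of $x_{<t}$ correctly decides whether $x_t=b$ for all but finitely many $t$. Membership in $\Pi$ is unaffected by adding or deleting a finite prefix. So $\mu(\Pi)\in\{0,1\}$, by Kolmogorov's zero-one law or by ergodicity.

Suppose $\mu(\Pi)=1$. By correcting finitely many errors, we see that each $x\in\Pi$ with infinitely many occurrences of $b$ lies in $A_\pi$ for a rule $\pi$ that forecasts only $b$. There are countably many rules, so Theorem 5 gives the claim.

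Suppose $\mu(\Pi)=0$. Consider the test that guesses whether $b$ follows $y$ by comparing approximations of $\mu(yb)$ and $\mu(y)/2$ of precision $8^{-|y|}$. By the Borel–Cantelli lemma, almost surely $\mu(x_{1:t})\ge4^{-t}$ for all large $t$. So the test eventually answers yes when $p>2/3$, and no when $p<1/3$.

Where the series in (11) converges, the conditional error probabilities of this test are therefore summable. By the conditional Borel–Cantelli lemma, almost every such $x$ lies in $\Pi$. Hence (11) holds, and Theorem 7 applies. ∎

For i.i.d. data, the effect of one observation is asymptotically as large as its probability allows.

**Theorem 9 (Exact Size of the Disconfirmations).** *Let $\mu$ be i.i.d., and let $b\in\mathcal Y$ have probability $p\in(0,1)$. Then almost surely*
$$\limsup_{t\to\infty,\ x_t=b}\ \frac{1-M(H\mid x_{1:t})}{1-M(H\mid x_{<t})}=\frac1p.$$

*Proof.* Since $R$ converges almost surely to a positive limit, we may replace $g$ by $F$. The upper bound then follows from $N(yb)\le N(y)$.

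Suppose the lower bound fails. Then there are $\vartheta\in(0,1/p)$, $n_0$, and a set $G$ of positive measure on which $F(x_{1:t})\le\vartheta F(x_{<t})$ whenever $t>n_0$ and $x_t=b$. By Lemma 1(2), there is a $c>0$ with
$$M(zb^k\star)\ge c\,h_k\,\mu(z)\qquad(k\ge0,\ z\in\mathcal Y^k).\tag{16}$$
Take $C$ from Lemma 6. Choose an integer $r$, and then $\varepsilon>0$, such that
$$(C/c)(p\vartheta)^r+\varepsilon p^{-r}<p/2.\tag{17}$$
Take $y_0$ from Lemma 6, of large length $n\ge n_0$.

In this proof, put $L_k(y):=\prod_{k<t\le|y|}\big(\mathbf 1[y_t=b]/p\big)$ and $Z:=\sum_{k\ge n}(h_k/S_n)L_k$. Under the measure $Z\mu_{y_0}$, almost every string ends in $b^\infty$, so $Z$ is unbounded. Let $W$ be the set of minimal $y\sqsupseteq y_0$ with $\mu(y)>0$ and $Z(y)\ge2$. Since $Z\le2/p$ on $W$,
$$\mu_{y_0}(W)\ge p/2.\tag{18}$$

Let $y\in W$. The terms of $Z(y)$ with $k>|y|$ sum to at most $1$, so those with $n\le k\le|y|$ sum to at least $1$. Each nonzero term of the latter kind satisfies $h_kp^{-(|y|-k)}\le2/p$, and thus $|y|-k=O(\log k)$. If $n$ is large enough, the string $y_{1:k}b^k$ therefore extends $yb^r$. These strings are distinct for distinct $k$, and $\mu(y_{1:k})=\mu(y)L_k(y)$. Summing (16) gives $N(yb^r)\ge cS_n\mu(y)$, that is,
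$$F(yb^r)\ge cS_np^{-r}.$$

If $yb^r$ is a prefix of an element of $G$, it follows that $F(y)\ge cS_n(p\vartheta)^{-r}$. By Ville's inequality, such $y\in W$ have total $\mu_{y_0}$-measure at most $(C/c)(p\vartheta)^r$. For the remaining $y\in W$, no extension of $yb^r$ lies in $G$, so their total measure is at most $\varepsilon p^{-r}$. This contradicts (17) and (18). ∎

### 4.5 Normalized Prior

Normalization removes the gaps on which Theorem 4 relies. The next argument does not use them.

**Theorem 10 (Unbounded Increases of the Doubt).** *Suppose that $\mu$ has no atoms, and let $P\in\{M,M_{\rm norm}\}$. For $\mu$-almost every $x$ with $\inf_t\mu(x_t\mid x_{<t})>0$,*
$$\sup_{s<t}\frac{1-P(H\mid x_{1:t})}{1-P(H\mid x_{1:s})}=\infty.$$
*In particular, $P(H\mid x_{1:t})<P(H\mid x_{<t})$ for infinitely many $t$.*

*Proof.* Write $P(za)=\rho(z)M(za)$. For $P=M$ we have $\rho=1$. For $P=M_{\rm norm}$ we have $\rho(z)=P(z)/\sum_aM(za)$, so $\rho(za)\ge P(za)/M(za)=\rho(z)$. In both cases, $\rho\ge1$ and $\rho$ is nondecreasing along extensions.

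Fix a rational $\kappa\in(0,1/8)$. By approximating conditional probabilities, we obtain a decidable prefix-closed set $T\subseteq\mathcal Y^*$ containing $\epsilon$ such that, for $z\in T$,
$$\mu(a\mid z)\ge2\kappa\ \Longrightarrow\ za\in T\ \Longrightarrow\ \mu(a\mid z)\ge\kappa.$$
Since $\kappa$ is arbitrary, it suffices to treat strings all of whose prefixes lie in $T$.

For $z\in T$, compute an extension $\varphi(z)\in T$ with $\mu(\varphi(z))<8^{-|z|}$. To do so, keep appending symbols of conditional probability greater than $1/4$, while searching in parallel for a verification of the inequality. This terminates because $\mu$ has no atoms.

For $z,y\in T$, put
$$u(z):=\sum_{a\in\mathcal X:\ za\notin T}M(za),\qquad\eta(z):=\rho(z)u(z),\qquad E(y):=\sum_{z\in T,\ z\sqsupseteq y}\eta(z).$$
Thus $E(y)\le P(y)$ is the $P$-probability of passing through $y$ and later leaving $T$.

The function $u$ is lower semicomputable and has sum at most one. Apply Lemma 1(2) to the function $y\mapsto u(y)+\sum_{\varphi(z)=y}u(z)$ on $T$, and multiply by $\rho(y)$. Since $\rho$ is monotone, we get a $c>0$ with
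$$\eta(y)\ge P(y\star)\ge c\,\eta(y)+c\sum_{z:\ \varphi(z)=y}\eta(z)\qquad(y\in T).\tag{19}$$
Every string containing $\star$ leaves $T$. Hence
$$cE(y)\le P(y)\big(1-P(H\mid y)\big)\le E(y).$$
Along almost every string, $P/\mu$ is bounded away from zero and infinity. So it suffices to prove the claim with $\Phi:=E/\mu$ in place of the doubt.

Since $M$ dominates the uniform measure on $\mathcal X^\infty$, (19) gives a $c'>0$ with
$$\Phi(\varphi(z))\ge c\,M(z\star)\,8^{|z|}\ge c'2^{|z|}\qquad(z\in T).\tag{20}$$

Fix $\lambda>1$, and let $y\in T$ satisfy $\lambda\Phi(y)<c'2^{|y|}$. Let $W$ be the set of minimal $v\in T$ with $v\sqsupseteq y$ and $\Phi(v)>\lambda\Phi(y)$. One step inside $T$ multiplies $\Phi$ by at most $1/\kappa$, so $\Phi\le\lambda\Phi(y)/\kappa$ on $W$.

By (20), for each $z\in T$ extending $y$, the string $\varphi(z)$ has a prefix in $W$. Summing (19) over the strings of the form $\varphi(z)$ gives
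$$cE(y)\le\sum_{v\in W}E(v)\le\frac{\lambda\Phi(y)}\kappa\,\mu(W),$$
and hence
$$\mu_y(W)\ge c\kappa/\lambda.\tag{21}$$

Let $G$ be the set of $x$ with all prefixes in $T$ and with $\Phi(x_{1:t})\le\lambda\Phi(x_{1:s})$ for all $s<t$. Along each $x\in G$ the function $\Phi$ is bounded, so (21) applies to all sufficiently long prefixes $y$ of $x$. No element of $G$ passes through the corresponding set $W$. Thus $\mu_y(G)\le1-c\kappa/\lambda$ for all these $y$, and Lévy's law forces $\mu(G)=0$. Letting $\lambda$ range over the integers proves the first claim.

The second claim follows because a positive sequence that is eventually nonincreasing has bounded ratios of later to earlier terms. ∎

**Corollary 11 (Dichotomy for $M_{\rm norm}$).** *Let $\mu$ be i.i.d. If one symbol has probability one, then under $M_{\rm norm}$ almost surely only finitely many observations disconfirm $H$. Otherwise, almost surely infinitely many do.*

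*Proof.* The first case is [9, Thm. 11], and also follows from Theorem 5(2). In the second case, $\mu$ has no atoms and its nonzero conditional probabilities are bounded away from zero, so Theorem 10 applies. ∎

For example, let a fair coin choose each observation from $\{BR,\overline B\,\overline R\}$. Nicod's criterion requires every observation to confirm $H$. By Corollary 11, the normalized prior almost surely violates it infinitely often.

## 5 Discussion

The results for computable strings could suggest that persistent violations of Nicod's criterion are caused only by programs that stop printing, and that normalization removes them. Theorem 5 supports this view for observations that can be forecast. Random observations bring in a second cause. Chance produces stretches of data that resemble the beginning of a simple pattern ending in a counterexample. Theorem 10 shows that such stretches raise the doubt by unbounded factors, with or without normalization. This is consistent with the doubt tending to zero, since the increases are large only relative to its current value.

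Three questions remain open. First, we do not know whether Theorem 4 holds for every infinite string in $H$. Second, Theorem 10 is an almost sure statement, and it assumes that there are no atoms and that the conditional probabilities of the observed symbols are bounded below. We do not know how far these restrictions can be relaxed. Third, Theorem 10 does not identify the disconfirming symbols. In the coin example, we have shown for $M_{\rm norm}$ that at least one of the two symbols disconfirms $H$ infinitely often, whereas for $M$ both do.

## List of Notation

| Symbol | Meaning |
|---|---|
| $\star$ | a non-black raven |
| $\mathcal X$, $\mathcal Y$ | the alphabet with and without $\star$ |
| $H$ | the set of finite and infinite strings without $\star$ |
| $M$, $M_{\rm norm}$ | Solomonoff's prior and its normalization |
| $\partial\nu(y)$ | the gap of the semimeasure $\nu$ at $y$ |
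| $\mu$, $\mu_y$ | a computable measure, and its conditional given the prefix $y$ |
| $w$ | a positive constant with $M\ge w\mu$ |
| $N(y)$ | the prior probability of $y$ followed eventually by $\star$ |
| $g$, $g_{\rm norm}$ | the doubt under $M$ and under $M_{\rm norm}$ |
| $F$, $R$ | the ratios $N/\mu$ and $M/\mu$ |
| $h_k$, $S_n$ | the prior probability that the first $\star$ occurs at time $k+1$, respectively after time $n$ |
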